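# On the stability of Lieb's inequality for continuous Gabor frames

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lieb's inequality is the sharp Hausdorff–Young inequality for continuous Gabor frames in $L_2(\mathbb R^n)$. It says that the Rényi entropy of order $q/2$ of a spectrogram is smallest when the signal and the window are matched Gaussians. We determine the order of its stability for every $1\le q<\infty$, with both functions arbitrary in $L_2$. For $1<q<\infty$ the excess entropy controls the squared distance to the matched pairs, and for $q>2$ the constant is independent of the dimension. For $q=1$ the stability is exactly logarithmic, which gives a sharp quantitative form of Hudson's theorem in each fixed dimension. We deduce a dimension-free estimate for phase retrieval with an unknown window near Gaussians, with the data measured in $L_q$, $2<q<\infty$.**

***Index Terms*—Phase retrieval, continuous frame, Hausdorff–Young inequality, stochastic localization**

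## I. Introduction

In phase retrieval one observes the moduli of the coefficients $\hat f(\omega)=(f,\varphi_\omega)$ of a signal with respect to a frame, and asks how well they determine $f$. In infinite dimension no frame, discrete or continuous, allows a uniformly stable reconstruction ([1], [2]). A stability estimate must therefore be local or carry an additional term.

For the Fourier transform, Steinerberger [3] (see also [4]) used the Hausdorff–Young inequality to obtain an estimate that involves the $L_p$ distance between the two signals. Zakharova carried this over to continuous frames by means of the following inequality.

**Theorem 1.1:** ([5]) Let $\{\varphi_\omega\}_{\omega\in\Omega}$ be a continuous frame with upper bound $b$, measurable in $L_r$, with $\|\varphi_\omega\|_r\le M(\omega)$ for some $2<r\le\infty$. If $\frac1r+\frac1s=1$, $s\le p\le2$ and $\frac sp+\frac{2-s}q=1$, then
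$$\int_\Omega|\hat f(\omega)|^qM^{2-q}(\omega)\,d\mu(\omega)\le b\|f\|_p^q. \tag{1}$$

The $L_p$ distance between two signals cannot be read from the measurements, but the left side of (1) can. This raises a question: what do the measurements reveal about the signal and the frame when they nearly saturate the sharp form of (1)? We answer it for continuous Gabor frames in the limiting Hilbert case $r=p=2$, where (1) holds for every $q\ge2$.

For $z=(x,\xi)\in\mathbb R^{2n}$ let $U_zg(t)=e^{2\pi i\xi\cdot t}g(t-x)$. If $g\in L_2(\mathbb R^n)$ is a unit vector, then $\{U_zg\}$ is a Parseval continuous frame, with coefficients $V_gf(z)=(f,U_zg)$. Put
$$\|V\|_{[q]}=\Big((q/2)^n\int_{\mathbb R^{2n}}|V|^q\Big)^{1/q}.$$
A *Gaussian* is a unit vector $\exp(-\pi Mt\cdot t+\beta\cdot t+c)$, where $M$ is complex symmetric, $\operatorname{Re}M>0$, $\beta\in\mathbb C^n$ and $c\in\mathbb C$. Two Gaussians are *matched* if they have the same $M$.

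**Theorem 1.2:** (Lieb [6], see also [7]) Let $f,g$ be unit vectors. Then $\|V_gf\|_{[q]}\le1$ for $2\le q<\infty$, and $\|V_gf\|_{[q]}\ge1$ for $1\le q\le2$. Moreover,
$$-\int|V_gf|^2\log|V_gf|^2\ge n.$$
Matched Gaussians give equality in each case.

When the window is a fixed Gaussian, sharp stability was proved by Frank, Nicola and Tilli [9], following [8]. For the same window, local Lipschitz stability of phase retrieval at the Gaussian was proved in [10]. These arguments use that $V_gf$ is then an entire function up to a weight, which fails for general windows.

Lieb's proof combines the sharp Hausdorff–Young and Young inequalities. Their stability has been studied in fixed dimension ([11], [12], [13]), and we do not use those results. For $q=4$ and $f=g$, Theorem 1.2 is the sharp bound for the Gowers norm $U^3$ ([14]), whose near-extremizers were described qualitatively in [15]. The case $q=1$ contains the question of stability in Hudson's theorem, which says that only Gaussians have a nonnegative Wigner function ([16], [17]). We know of no quantitative stability estimate for Theorem 1.2 in which the window is free.

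### A. Mathematical setup

We write $\|\cdot\|$ for the $L_2$ norm. The inner product is linear in its first argument, and the dot product on $\mathbb C^n$ is bilinear.

**Definition 1.1:** The *deficit* of a pair of unit vectors is
$$\delta_q(f,g)=\frac{2q}{2-q}\log\|V_gf\|_{[q]}\quad(q\ne2),\qquad \delta_2(f,g)=-\int|V_gf|^2\log|V_gf|^2-n.$$
Its *distance* $d(f,g)$ is given by
$$d(f,g)^2=\inf\{\|f-\varphi\|^2+\|g-\psi\|^2:\ \varphi,\psi\text{ matched Gaussians}\}.$$
Both are extended to nonzero vectors by normalization.

Thus $\delta_q\in[0,\infty]$ is the excess Rényi entropy of order $q/2$ of the spectrogram, and it is additive under tensor products. The function $d$ is continuous and at most $2$.

The following *symmetries* preserve $\delta_q$ and $d$:

- multiplying $f$ or $g$ by a nonzero scalar, or applying some $U_z$ to one of them;
- making the same linear change of variables in both, or multiplying both by $e^{iBt\cdot t}$ with $B$ real.

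They carry any matched pair to $(\gamma,\gamma)$, where $\gamma(t)=2^{n/4}e^{-\pi|t|^2}$.

We also use the rescaled Wigner transform
$$W(f,g)(x,\xi)=\int f(\tfrac x2+y)\,\overline{g(\tfrac x2-y)}\,e^{-2\pi iy\cdot\xi}\,dy.$$
It satisfies $W(g,f)=\overline{W(f,g)}$, $|W(f,g)|\le\|f\|\|g\|$, and Moyal's identity ([7])
$$\int W(f,g)\overline{W(f',g')}=(f,f')\overline{(g,g')}.$$
With $\check g(t)=g(-t)$ we have $|W(f,g)|=|V_{\check g}f|$ and $d(f,\check g)=d(f,g)$. In all proofs except those of the two corollaries, we may therefore compute $\delta_q$ from $W(f,g)$ in place of $V_gf$, and we do so.

### B. Contributions

Our main result, Theorem 2.2, states that for all nonzero $f,g\in L_2(\mathbb R^n)$
$$\delta_q\ge c_q\,d^2\ \ (2<q<\infty),\qquad \delta_q\ge c_{q,n}\,d^2\ \ (1<q\le2),\qquad \delta_1\ge e^{-C_n/d^2}.$$
The order in $d$ is optimal in each case, and at $q=1$ the constant must depend on $n$. We leave open whether it must for $1<q\le2$.

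For a unit vector $f$ at distance $D$ from the Gaussians, the last estimate says that its Wigner function $\mathcal Wf(z)=2^nW(f,f)(2z)$ satisfies
$$\|\mathcal Wf\|_1\ge1+\tfrac12e^{-C_n/D^2}.$$
This is a quantitative Hudson theorem with no assumption of decay or smoothness. We also deduce a phase retrieval estimate whose additional term is computed from the data, and a dimension-free Kac–Bernstein theorem for wave functions.

The main tool is a random deformation of the pair $(f,g)$ along which $\int|W(f,g)|^q$ is monotone in the mean. Each function follows Eldan's stochastic localization [18], and the two Brownian motions have correlation $2/q-1$. Stochastic proofs of Beckner's and Young's inequalities were given by Janson [19] and Lehec [20], and a related process was used for stability in [21]. The use of a flow to pass from a local estimate to a global one goes back to Christ and to [22]. The local expansions follow the scheme of Bianchi and Egnell [23].

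## II. Stability

Throughout, $\theta=2/q$, $w=\sqrt\pi(x-i\xi)$ and $W_0=W(\gamma,\gamma)=e^{-|w|^2/2}$. Integrals over $\mathbb R^{2n}$ are taken with respect to $dx\,d\xi$.

Let $h_\alpha$ be the Hermite basis, and let $f_k$ be the projection of $f$ onto the span of $\{h_\alpha:|\alpha|=k\}$. The functions
$$e_\zeta(t)=\gamma(t)e^{2\sqrt\pi\zeta\cdot t-\zeta\cdot\zeta/2}=\sum_\alpha\frac{\zeta^\alpha}{\sqrt{\alpha!}}h_\alpha(t),\qquad\zeta\in\mathbb C^n,$$
span a dense subspace, and a Gaussian integration gives
$$W(e_\zeta,e_{\zeta'})=W_0\exp(\zeta\cdot w+\bar\zeta'\cdot\bar w-\zeta\cdot\bar\zeta'). \tag{2}$$
In particular $W(f,\gamma)=W_0\,\mathcal Bf$, where $\mathcal Bf(w)=\sum(f,h_\alpha)w^\alpha/\sqrt{\alpha!}$ is the Bargmann transform.

For a radial function $\omega$, let $\langle\omega\rangle_k$ be its mean when $|w|^2$ has the density $s^{n+k-1}e^{-s}/\Gamma(n+k)$. We have
$$\langle W_0^{q-2}\rangle_k=\theta^{n+k},\qquad\langle|w|^2\rangle_k=n+k.$$
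If $\omega$ is nondecreasing in $|w|$, then $\langle\omega\rangle_k$ is nondecreasing in $k$.

**Lemma 2.1:** Let $W=W(f,g)$, $F=\mathcal Bf$ and $G=\mathcal Bg$. If $q>1$, or if $q=1$ and $W\in L_1$, then
$$\theta^{-n}\int WW_0^{q-1}=\sum_k(\theta-1)^k(f_k,g_k). \tag{3}$$
For all $\zeta,\zeta'\in\mathbb C^n$,
$$F(\zeta)\overline{G(\zeta')}=\int WW_0^{-1}e^{-(w-\zeta)\cdot\overline{(w-\zeta')}}. \tag{4}$$
If $f_0=0$ and $\omega$ is bounded and radial, then
$$\int\omega W_0^2(\operatorname{Re}F)^2=\int\omega W_0^2(\operatorname{Im}F)^2=\frac12\sum_k\langle\omega\rangle_k\|f_k\|^2. \tag{5}$$

*Proof.* For $q>1$ both sides of (3) are bounded sesquilinear forms. By (2), both equal $e^{(\theta-1)\zeta\cdot\bar\zeta'}$ on $(e_\zeta,e_{\zeta'})$. The case $q=1$ follows by dominated convergence.

Formula (4) is Moyal's identity with $f'=e_{\bar\zeta}$ and $g'=e_{\bar\zeta'}$.

For (5), use polar coordinates. On each sphere the homogeneous polynomials $\mathcal Bf_k$ are orthogonal, and $F^2$ has mean $F(0)^2=0$. ∎

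**Lemma 2.2:** If $d(f,g)\le1$, then symmetries carry $(f,g)$ to a pair $(\gamma+a,\gamma+b)$ with
$$a_0=b_0=0,\qquad a_1=b_1=0,\qquad a_2+b_2=0.$$
Moreover, $\varepsilon=(\|a\|^2+\|b\|^2)^{1/2}$ satisfies $d\le\varepsilon\le2d$.

*Proof.* Normalize $f,g$, and let $\Pi$ be the supremum of $|(f,\varphi)(g,\psi)|$ over matched pairs. Since $st\ge s+t-1$ on $[0,1]^2$, we have $\Pi\ge1-d^2/2$.

The supremum is attained. Indeed, for a Gaussian,
$$W(\varphi,\varphi)(z)=e^{-\frac\pi2S(z-z_0)\cdot(z-z_0)},\qquad S>0,\quad\det S=1,$$
and $(S,z_0)$ determines $\varphi$ continuously up to a phase. If $(S,z_0)\to\infty$, Moyal's identity gives $(\varphi,U_z\gamma)\to0$ for each $z$, so $\varphi\to0$ weakly. Hence the parameters of a maximizing sequence are bounded.

Move a maximizer to $(\gamma,\gamma)$ and rescale so that $(f,\gamma)=(g,\gamma)=1$. Let $P,Q$ be complex polynomials of degree at most two with the same quadratic part and with $P\gamma,Q\gamma\perp\gamma$. Differentiating along the normalized pairs $(e^{sP}\gamma,e^{sQ}\gamma)$ gives
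$$\operatorname{Re}[(a,P\gamma)+(b,Q\gamma)]=0,$$
which yields the stated conditions.

Comparison with $(\gamma,\gamma)$ gives $d\le\varepsilon$. Finally,
$$1+\varepsilon^2\le\Pi^{-2}\le(1-d^2/2)^{-2}\le1+3d^2.\qquad∎$$

The next theorem reduces stability to a local question, with no loss in the dimension. Its proof is in the Appendix.

**Theorem 2.1:** Let $1\le q<\infty$ and $\eta>0$. If $f,g\in L_2(\mathbb R^n)$ are nonzero and $d(f,g)>\eta$, then
$$\delta_q(f,g)\ge\inf\{\delta_q(f',g'):\ f',g'\in L_2(\mathbb R^n)\setminus\{0\},\ d(f',g')=\eta\}.$$

**Theorem 2.2:** For all $n\ge1$ and all nonzero $f,g\in L_2(\mathbb R^n)$:

1. If $2<q<\infty$, then $\delta_q(f,g)\ge c_q\,d(f,g)^2$, where $c_q>0$ depends only on $q$.
2. If $1<q\le2$, then $\delta_q(f,g)\ge c_{q,n}\,d(f,g)^2$, where $c_{q,n}>0$ depends only on $q$ and $n$.
3. $\delta_1(f,g)\ge\exp(-C_n/d(f,g)^2)$, where $C_n$ depends only on $n$.

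*Proof.* By Theorem 2.1 and the bound $d\le2$, it suffices to prove each estimate for $d\le d_0$, where $d_0>0$ may depend on the same parameters as the constant. We may thus assume that $(f,g)$ is in the form given by Lemma 2.2, with $0<\varepsilon\le1$ as small as needed.

Put $u=(a+b)/2$ and $v=(a-b)/2$. Then $u_k=0$ for $k\le2$, $v_k=0$ for $k\le1$, and
$$\|u\|^2+\|v\|^2=\frac{\varepsilon^2}2,\qquad\frac{\varepsilon^2}2-\frac{\varepsilon^4}4\le\log(\|f\|\|g\|)\le\frac{\varepsilon^2}2. \tag{6}$$
Write $W=W(f,g)=W_0+H$, where
$$H=W_0\ell+W(a,b),\qquad\ell=\mathcal Ba+\overline{\mathcal Bb}=2\operatorname{Re}\mathcal Bu+2i\operatorname{Im}\mathcal Bv.$$
We have $\|W_0\ell\|=\varepsilon$, $\|W(a,b)\|\le\varepsilon^2$ and $\|H\|_\infty\le2\varepsilon$. For $q>1$, formula (3) gives
$$\theta^{-n}\operatorname{Re}\int HW_0^{q-1}=\sum_{k\ge2}(\theta-1)^k(\|u_k\|^2-\|v_k\|^2). \tag{7}$$
Finally, set
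$$\lambda_k=(q-1)\theta^k+(\theta-1)^k-1,\qquad\mu_k=\theta^k-(\theta-1)^k-1,$$
and note that $(q-1)\theta=2-\theta$.

**First case: $2<q<\infty$.** Here $0<\theta<1$, and all constants depend only on $q$. Let $\mathbb E$ denote integration against the probability density $\theta^{-n}W_0^q$, and put $h=H/W_0$. Then $\|W\|_{[q]}^q=\mathbb E|1+h|^q$, and Theorem 1.2 gives
$$(\mathbb E|h|^q)^{1/q}\le2\varepsilon,\qquad(\mathbb E|h-\ell|^q)^{1/q}\le\varepsilon^2.$$

Let $\kappa=\min(3,q)$. Considering $|h|\le1/2$ and $|h|>1/2$ separately, we have
$$|1+h|^q\le1+q\operatorname{Re}h+\frac q2\big((q-1)(\operatorname{Re}h)^2+(\operatorname{Im}h)^2\big)+C(|h|^\kappa+|h|^q).$$
Integrate this inequality. The linear term is given by (7). In the quadratic term, replace $h$ by $\ell$ at a cost $C\varepsilon^3$ and apply (5). Using $\log t\le t-1$ and (6), we obtain
$$\log\frac{\|W\|_{[q]}}{\|f\|\|g\|}\le\sum_{k\ge3}\lambda_k\|u_k\|^2+\sum_{k\ge2}\mu_k\|v_k\|^2+C\varepsilon^\kappa.$$
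In these ranges of $k$,
$$\lambda_k\le(2-\theta)\theta^2+(1-\theta)^3-1=-\theta(1-\theta)(3-2\theta),$$
$$\mu_k\le\theta^2+(1-\theta)^2-1=-2\theta(1-\theta).$$
Both are at most $-\theta(1-\theta)$. Multiplying by $2/(\theta-1)$ gives $\delta_q\ge\theta\varepsilon^2-C\varepsilon^\kappa$. Since $\kappa>2$, this proves the first statement.

**Second case: $1<q\le2$.** The map $W$ is no longer bounded in the norm we need, so we use convexity near zero in place of a full expansion. Let
$$\Phi(r)=\theta^{-n}r^q/q\quad(q<2),\qquad\Phi(r)=-r^2\log r^2\quad(q=2),$$
and put
$$R=\Phi(|W|)-\Phi(W_0)-\Phi'(W_0)\operatorname{Re}H,\qquad\omega_1=\Phi''(W_0),\qquad\omega_2=\Phi'(W_0)/W_0.$$
The weights $\omega_j$ are bounded below and increase to $+\infty$ with $|w|$. Fix $L>0$ and write $\omega_j^L=\min(\omega_j,L)$. Below, $o(\cdot)$ refers to $\varepsilon\to0$ with $n,q,L$ fixed, uniformly in $a,b$.

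Choose $\eta>0$ such that $\Phi(|\zeta|)-L|\zeta|^2/2$ is convex on the disc $|\zeta|\le2\eta$. If $2\varepsilon\le\eta$, then $R\ge L|H|^2/2$ wherever $W_0\le\eta$. Where $W_0\ge\eta$, Taylor's formula applies uniformly. Hence everywhere
$$R\ge\tfrac12\omega_1^L(\operatorname{Re}H)^2+\tfrac12\omega_2^L(\operatorname{Im}H)^2-o(1)|H|^2.$$
The weights are now bounded, so after integration we may replace $H$ by $W_0\ell$. Formula (5) gives
$$\int R\ge\sum_{k\ge3}\langle\omega_1^L\rangle_k\|u_k\|^2+\sum_{k\ge2}\langle\omega_2^L\rangle_k\|v_k\|^2-o(\varepsilon^2). \tag{8}$$

Suppose that $q<2$. By (6), (7) and (8),
$$\frac{\|W\|_{[q]}^q-1}q-\frac{\varepsilon^2}2\ge\sum_{k\ge3}\lambda_k^L\|u_k\|^2+\sum_{k\ge2}\mu_k^L\|v_k\|^2-o(\varepsilon^2),$$
where, with $y=\theta-1\in(0,1)$,
$$\lambda_k^L=\langle\omega_1^L\rangle_k+y^k-1,\qquad\mu_k^L=\langle\omega_2^L\rangle_k-y^k-1.$$
As $L\to\infty$, these coefficients increase to
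$$\lambda_k=(1-y)\Big((1+y)^{k-1}-\sum_{j<k}y^j\Big)>0\quad(k\ge3),$$
$$\mu_k=(1+y)^k-y^k-1>0\quad(k\ge2).$$

Choose $k_0$ with $(q-1)\theta^{k_0}>3$. For large $L$, monotonicity in $k$ gives $\langle\omega_j^L\rangle_k\ge3$ for all $k\ge k_0$. Only finitely many indices remain, so for one sufficiently large $L$ all the coefficients exceed some $c>0$. Therefore
$$\log\|W\|_{[q]}\ge(1+c)\varepsilon^2/2-o(\varepsilon^2),$$
and (6) gives the claim.

Suppose that $q=2$. Then $\int\Phi(W_0)=n$. The right side of (7) vanishes to second order at $\theta=1$, so
$$\operatorname{Re}\int HW_0=\operatorname{Re}\int H|w|^2W_0=0.$$
Thus the linear term in $R$ has integral zero. With $N=\|W\|^2=1+\varepsilon^2+O(\varepsilon^4)$ we get
$$N\delta_2=\int\Phi(|W|)+N\log N-nN=\int R-(n-1)\varepsilon^2+O(\varepsilon^4).$$

Here $\omega_1=2|w|^2-6$ and $\omega_2=2|w|^2-2$. After inserting (8), the coefficients of $\|u_k\|^2$ and $\|v_k\|^2$ are nondecreasing in $k$, and tend to $2(k-2)$ and $2k$ as $L\to\infty$. For large $L$ they are all at least $1$, which proves the second statement.

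**Third case: $q=1$.** Constants now depend on $n$. We may assume that $\delta_1$ is smaller than a constant of our choice, since otherwise the estimate holds with a large $C_n$. Let $\delta>0$ be small with $\delta_1\le\delta$. It suffices to show that $\varepsilon^2\le C/\log(1/\delta)$.

*(a) $W$ is almost nonnegative.*  Put $J=2^{-n}\int(|W|-\operatorname{Re}W)$. We have
$$2^{-n}\int|W|\le e^{\delta/2}(1+\varepsilon^2/2),\qquad2^{-n}\operatorname{Re}\int W=1+\|u\|^2-\|v\|^2,$$
the second by (3). Hence $J\le2\|v\|^2+\delta$.

On the other hand, if $2\varepsilon\le\eta$, then
$$|W|-\operatorname{Re}W\ge\frac{(\operatorname{Im}W)^2}{2(W_0+\eta)},\qquad\operatorname{Im}W=2W_0\operatorname{Im}\mathcal Bv+2\operatorname{Im}W(v,u).$$
By (5) and monotonicity in $k$,
$$J\ge\big(2^{-n}\langle(W_0+\eta)^{-1}\rangle_2-4\varepsilon/\eta\big)\|v\|^2.$$
The first term in parentheses tends to $4$ as $\eta\to0$. Fixing $\eta$ small and then taking $\varepsilon$ small gives $J\ge3\|v\|^2$. Consequently
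$$\|v\|^2\le\delta,\qquad J\le3\delta. \tag{9}$$

*(b) A ball without zeros.* As in Hudson's proof, we study the zeros of $F=\mathcal Bf$ and $G=\mathcal Bg$. Suppose that one of them vanishes at $m$. Use (4) with $\zeta=\zeta'=m$, together with the bound $W_0^{-1}e^{-|w-m|^2}\le e^{|m|^2}$. This gives
$$\int|W|W_0^{-1}e^{-|w-m|^2}=\int(|W|-\operatorname{Re}W)W_0^{-1}e^{-|w-m|^2}\le C\delta e^{|m|^2}.$$
For $\zeta=(1+s)m$ and $\zeta'=(1-s)m$, the exponential in (4) has modulus $e^{|sm|^2-|w-m|^2}$. Thus
$$|F((1+s)m)\,G((1-s)m)|\le C\delta e^{2|m|^2}\qquad(s\in\mathbb C,\ |s|\le1). \tag{10}$$

We know that $F(0)=1$ and $|F(w)|\le e^{1+|w|^2/2}$. Put $A=1+2|m|^2$. The subharmonic function $\log|F(sm)|-A$ is nonpositive on $|s|\le2$ and equals $-A$ at zero. Its mean on the smaller disc $|s-1|\le1$ is therefore at least $-4A$. The same holds for $G$.

Averaging the logarithm of (10) gives $-6A\le\log(C\delta)+2|m|^2$, that is, $14|m|^2\ge\log(1/\delta)-C$. For small $\delta$, neither $F$ nor $G$ vanishes on the ball $|w|<\rho$, where
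$$\rho^2=\tfrac1{15}\log(1/\delta).$$
We may assume $\rho\ge20$, and we put $r=\rho/20$.

*(c) The region $|w|\le r$.* Expand $\log F=\sum_{k\ge2}P_k$ in homogeneous polynomials. On $|w|<\rho$ we have $\operatorname{Re}\log F\le\rho^2$. Carathéodory's coefficient inequality on complex lines gives $|P_k(w)|\le2\rho^{2-k}|w|^k$. Also $P_2=\mathcal Bv_2$, so (9) gives $|P_2(w)|\le\sqrt\delta|w|^2\le|w|^2/\rho$. Hence for $|w|\le r$,
$$|\log F|\le\frac{|w|^2+4|w|^3}\rho\le\frac{|w|^2}4,\qquad|F-1|\le\frac{|w|^2+4|w|^3}\rho\,e^{|w|^2/4}.$$
The same holds for $G$. Since $\ell=F-1+\overline{G-1}$,
$$\int_{|w|\le r}|W_0\ell|^2\le C\rho^{-2}. \tag{11}$$

*(d) The region $|w|>r$.* The function $\chi=1-W_0^{1/r^2}$ takes values in $[0,1]$ and is at least $1/3$ in this region. Formula (3) with the exponents $1$ and $1+r^{-2}$ gives $|\int W\chi|\le C(r^{-2}+\varepsilon^2)$. With (9), this yields
$$\int_{|w|>r}|W|\le3\cdot2^nJ+3\operatorname{Re}\int W\chi\le C(\rho^{-2}+\varepsilon^2).$$
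In this region $|W|\le e^{-r^2/2}+2\varepsilon$, so the integral of $|W|^2$ over it is at most $C(\rho^{-2}+\varepsilon^3)$. The same bound holds for $W_0\ell=W-W_0-W(a,b)$.

Adding (11), we obtain $\varepsilon^2\le C(\rho^{-2}+\varepsilon^3)$. For small $\varepsilon$ the last term is absorbed, and the proof is complete. ∎

**Proposition 2.1:**

1. For every $n$ and $1\le q<\infty$ there are pairs with $0<d\to0$ and $\delta_q\le Cd^2$.
2. For every $n$ there are pairs with $0<d\to0$ and $\delta_1\le e^{-c/d^2}$.
3. There are pairs in dimensions $n\to\infty$ with $\delta_1\to0$ and $d\ge c>0$.

*Proof.* 1. Let $f=\gamma$, and let $g$ be its normalized dilate by $e^s$ in one variable. Then $|W(f,g)|$ is a Gaussian function with maximum $(\cosh s)^{-1/2}$, so $\delta_q=\log\cosh s$. Matched Gaussians differ by a shift $U_z$ and a phase, so $f$ is within $\sqrt2d$ of some $cU_zg$ with $|c|=1$. This gives $d^2\ge1-(\cosh s)^{-1/2}$. Let $s\to0$.

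2\. Take $f=g=e^{ist_1^3}\gamma$ with $s\downarrow0$. The vector $it_1^3\gamma$ is not tangent to the manifold of Gaussians at $\gamma$, so $d\asymp s$. A shear in $(x_1,\xi_1)$ shows that $\|W(f,f)\|_{[1]}=\int|K|$, where
$$K(\xi)=\int_{\mathbb R}e^{-2\pi y^2+2isy^3-2\pi iy\xi}\,dy$$
is real and has integral $1$.

Put $\Lambda=\pi/(3s)$. Shifting the contour to $\operatorname{Im}y=-\Lambda$ writes $K(\xi)$ as a positive multiple of $\operatorname{Ai}(2\pi(\Lambda-\xi)(6s)^{-1/3})$. Thus $K(\xi)>0$ for $\xi\le\Lambda$. Shifting it to $\operatorname{Im}y=-\Lambda/2$ gives $|K(\xi)|\le e^{\pi\Lambda^2/2-\pi\Lambda\xi}$. Hence $\int|K|\le1+e^{-\pi\Lambda^2/2}$ for small $s$, and $\delta_1\le e^{-c/s^2}$.

3\. Take the $n$-th tensor power of the one-dimensional example in part 2, with $s=n^{-1/2}$. Then $\delta_1\le ne^{-cn}$, whereas additivity and Theorem 2.2 give $\delta_4\ge c$. Theorem 1.2 gives $\|W(f,g)\|_{[4]}\ge1-\sqrt2d$, so $d$ stays away from zero. ∎

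We now return to phase retrieval. The estimate below has the form of those in [3] and [5]. Its additional term is determined by the measurements and vanishes at matched Gaussians, and the frame itself may be unknown.

**Corollary 2.1:** Let $2<q<\infty$. For every $n$ and all unit vectors $f,g,\tilde f,\tilde g\in L_2(\mathbb R^n)$,
$$\inf_{z,\ |c|=|c'|=1}\big(\|\tilde f-cU_zf\|^2+\|\tilde g-c'U_zg\|^2\big)\le C_q\Big(\big\||V_gf|-|V_{\tilde g}\tilde f|\big\|_{[q]}+\delta_q(f,g)\Big).$$

*Proof.* Denote the last bracket by $\eta^2$, which we may assume small. Constants depend only on $q$. The triangle inequality gives $\delta_q(\tilde f,\tilde g)\le C\eta^2$. By Theorem 2.2, the two pairs are within $C\eta$ of matched pairs $(\varphi,\psi)$ and $(\tilde\varphi,\tilde\psi)$.

Put $A=|V_\psi\varphi|$ and $\tilde A=|V_{\tilde\psi}\tilde\varphi|$. Theorem 1.2 gives $\|A-\tilde A\|_{[q]}\le C\eta$, and Hölder's inequality then gives $\theta^{-n}\int(A^{q/2}-\tilde A^{q/2})^2\le C\eta^2$. The product $A\tilde A$ is a Gaussian function with some maximum $\nu\le1$, so
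$$1-C\eta^2\le\theta^{-n}\int(A\tilde A)^{q/2}=\nu^{q/2-1}\int A\tilde A.$$
Both factors on the right are at most $1$. Hence $\nu$ and $\int A\tilde A$ are both at least $1-C\eta^2$.

Write $\approx$ for equality up to a phase and an error $C\eta$ in norm. Let $\varphi^\circ,\tilde\varphi^\circ$ be even Gaussians matched with $\varphi,\tilde\varphi$. Then $A,\tilde A$ are translates of $W(\varphi^\circ,\varphi^\circ)$ and $W(\tilde\varphi^\circ,\tilde\varphi^\circ)$. Their overlap is largest when the centers coincide, so $\int A\tilde A\le|(\varphi^\circ,\tilde\varphi^\circ)|^2$. Thus $\tilde\psi\approx U_z\psi$ for some $z$.

At the point $z_*$ where $A\tilde A=\nu$, we have $\varphi\approx U_{z_*}\psi$ and $\tilde\varphi\approx U_{z_*}\tilde\psi$. Shifts commute up to a phase, so $\tilde\varphi\approx U_z\varphi$ as well. ∎

The case $q=4$ also gives a stable form of the Kac–Bernstein theorem for wave functions. The estimate in [24], which also covers mixed states, depends on the dimension and on moments.

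**Corollary 2.2:** There is an absolute constant $C$ such that, for every $n$ and all unit vectors $f,g\in L_2(\mathbb R^n)$,
$$d(f,g)\le C\inf_{u,v\in L_2(\mathbb R^n)}\Big\|f\Big(\frac{x+y}{\sqrt2}\Big)g\Big(\frac{x-y}{\sqrt2}\Big)-u(x)v(y)\Big\|_{L_2(\mathbb R^{2n})}.$$

*Proof.* Let $T$ be the operator whose kernel is the first function in the norm. Rotating the variables gives
$$\operatorname{tr}(U_z^*TT^*)=V_ff(z/\sqrt2)\,V_gg(z/\sqrt2).$$
By Moyal's identity, the $L_2$ norm of the left side is the Hilbert–Schmidt norm of $TT^*$. Moreover, $V_ff\,\overline{V_gg}$ is the Fourier transform of $|V_gf|^2$ up to a rotation. Therefore
$$\operatorname{tr}(TT^*)^2=2^n\int|V_gf|^4=e^{-\delta_4(f,g)}.$$
If the infimum is $\eta$, then the operator norm of $T$ is $(1-\eta^2)^{1/2}$, so $e^{-\delta_4}\ge(1-\eta^2)^2$. Apply Theorem 2.2 if $\eta\le1/2$, and use $d\le2$ otherwise. ∎

## Appendix

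*Proof of Theorem 2.1.* We take $f,g$ to be unit vectors with $\delta_q(f,g)<\infty$.

**First step: smoothing.** Multiply both functions by $e^{-s|t|^2}$. This convolves $W(f,g)$ in $\xi$ with a probability density and multiplies it by $e^{-s|x|^2/2}$. Next do the same to their Fourier transforms, which has the same effect with $x$ and $\xi$ exchanged. We obtain Schwartz functions $f^{(s)},g^{(s)}$ that converge to $f,g$ in $L_2$ as $s\downarrow0$, and satisfy
$$|W(f^{(s)},g^{(s)})|\le|W(f,g)|*\nu_s$$
for a probability measure $\nu_s$.

It follows that $\limsup_{s\to0}\delta_q(f^{(s)},g^{(s)})\le\delta_q(f,g)$:

- for $q>2$, by continuity in $L_2$;
- for $q<2$, by Young's inequality;
- for $q=2$, by Jensen's inequality for $3r^2-r^2\log r^2$, which is increasing and convex on $[0,1]$.

Both $\delta_q$ and $d$ are continuous in the Schwartz topology. We may therefore assume that $f,g\in C_c^\infty$.

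**Second step: the process.** For $t\ge0$ and $z\in\mathbb R^n$ put
$$N(t,z)=\int|f(s)|^2e^{z\cdot s-t|s|^2/2}\,ds,\qquad f^{t,z}(s)=N(t,z)^{-1/2}f(s)e^{z\cdot s/2-t|s|^2/4},$$
$$m(t,z)=\nabla_z\log N=\int s\,|f^{t,z}(s)|^2\,ds.$$
Define $g^{t,z}$ and $m'$ in the same way from $g$. By compactness of the supports, $m$ and $m'$ are smooth, bounded, and Lipschitz in $z$.

Let $X,Y$ be independent standard Brownian motions in $\mathbb R^n$. Put $\sigma=1/q$, $\sigma'=1-1/q$, and
$$B=\sqrt\sigma X+\sqrt{\sigma'}Y,\qquad B'=\sqrt\sigma X-\sqrt{\sigma'}Y.$$
Each of $B,B'$ is a standard Brownian motion. Solve
$$dZ=m(t,Z)\,dt+dB,\qquad dZ'=m'(t,Z')\,dt+dB',\qquad Z_0=Z'_0=0,$$
and write $f^t=f^{t,Z_t}$ and $g^t=g^{t,Z'_t}$. These are continuous paths of unit vectors. Itô's formula gives
$$df^t(s)=f^t(s)\big(\tfrac12(s-m)\cdot dB-\tfrac18|s-m|^2dt\big), \tag{12}$$
and the corresponding equation for $g^t$.

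By Girsanov's theorem, the law of $Z$ on $[0,T]$ has density $N(T,Z_T)$ with respect to Wiener measure. This is also the law of $tS+\tilde B_t$, where $S$ has density $|f|^2$ and $\tilde B$ is an independent Brownian motion. In that representation $Z_T/T\to S$ and $f(S)\ne0$ almost surely.

Now $f^T$ is proportional to $f(s)e^{-T|s-Z_T/T|^2/4}$, and $f$ is bounded and continuous. Up to a phase, the distance from $f^T$ to the normalized Gaussian factor therefore tends to zero in probability. The same holds for $g^T$. The two Gaussian factors are matched, so $d(f^T,g^T)\to0$ in probability. This convergence is uniform in $q$, because the separate laws of $Z$ and $Z'$ do not depend on $q$.

Fix a large $T$. Let $\tau$ be the first time at which $t=T$, or $d(f^t,g^t)=\eta$, or $\max(|Z_t|,|Z'_t|)=T^2$. The drifts are bounded and $d(f,g)>\eta$. By continuity of the paths,
$$\mathbb P\big((f^\tau,g^\tau)\in\mathcal K_T\big)\ge p_T,\qquad p_T\to1\quad(T\to\infty), \tag{13}$$
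where
$$\mathcal K_T=\{(f^{t,z},g^{t,z'}):\ t\le T,\ |z|,|z'|\le T^2,\ d(f^{t,z},g^{t,z'})=\eta\}.$$
Neither $p_T$ nor $\mathcal K_T$ depends on $q$.

**Third step: monotonicity.** Let $q\ne2$ and $W=W(f^t,g^t)$. Put
$$\mathsf x=\frac{x-m-m'}2,\qquad\mathsf y=y-\frac{m-m'}2,\qquad D=\frac i{2\pi}\nabla_\xi-\frac{m-m'}2.$$
Apply (12) and the product rule to $\Psi=f^t(\frac x2+y)\overline{g^t(\frac x2-y)}$. The two drifts contribute $-\frac14(|\mathsf x|^2+|\mathsf y|^2)\Psi$, and the cross variation contributes $\frac14(\sigma-\sigma')(|\mathsf x|^2-|\mathsf y|^2)\Psi$. Taking the Fourier transform in $y$ gives
$$dW=\sqrt\sigma\,W\,\mathsf x\cdot dX+\sqrt{\sigma'}\,DW\cdot dY-\frac12\Big(\sigma'|\mathsf x|^2W+\sigma\sum_jD_j^2W\Big)dt. \tag{14}$$

Let $\Phi(\zeta)=(|\zeta|^2+\kappa^2)^{q/2}-\kappa^q$, where $\kappa=0$ if $q>2$ and $\kappa>0$ if $q<2$. This is a $C^2$ function on $\mathbb C=\mathbb R^2$. Denote its differential and its Hessian quadratic form at $W$ by $\Phi'[\cdot]$ and $\Phi''[\cdot]$.

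The group $e^{isD_j}$ acts by translations and constant phases, so it preserves $\int\Phi(W)$. Differentiating twice in $s$ gives
$$\int\Phi'[D_j^2W]=\int\Phi''[iD_jW].$$
By (14), the drift of $\int\Phi(W)$ is therefore
$$\frac12\int\Big(|\mathsf x|^2\big(\sigma\Phi''[W]-\sigma'\Phi'[W]\big)+\sum_j\big(\sigma'\Phi''[D_jW]-\sigma\Phi''[iD_jW]\big)\Big). \tag{15}$$
Up to time $\tau$, the functions $W$ stay in a bounded subset of Schwartz space. We may thus apply Itô's formula at each point, take expectations, and integrate in $(x,\xi)$. The stopped stochastic integrals have mean zero.

Write $W=re^{i\phi}$ and $DW=(\alpha+i\beta)e^{i\phi}$ with $\alpha,\beta\in\mathbb R^n$, choosing any $\phi$ where $r=0$. Put
$$Q=q(r^2+\kappa^2)^{q/2-1},\qquad\lambda=\frac{r^2}{r^2+\kappa^2},$$
with $\lambda=1$ if $\kappa=0$. The radial and tangential eigenvalues of the Hessian are $Q(1+(q-2)\lambda)$ and $Q$, and $\Phi'[W]=Qr^2$. Thus (15) equals
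$$\frac{q-2}{2q}\int Q\Big((1+(q-1)\lambda)|\alpha|^2+(1-\lambda)|\beta|^2-(1-\lambda)r^2|\mathsf x|^2\Big).$$

For $q>2$ this is nonnegative, since $\lambda=1$. For $1\le q<2$ we have $Q(1-\lambda)r^2\le q\,r^{1/2}\kappa^{q-1/2}$. The drift is then at most $C_T\kappa^{q-1/2}$, and we let $\kappa\to0$.

Put $I_q(f,g)=\|W(f,g)\|_{[q]}^q$. We have shown that
$$(q-2)\big(\mathbb E\,I_q(f^\tau,g^\tau)-I_q(f,g)\big)\ge0. \tag{16}$$

**Fourth step: conclusion.** By Theorem 1.2, $(q-2)(1-I_q)\ge0$ for every pair of unit vectors. Hence (16) and (13) give
$$|1-I_q(f,g)|\ge\mathbb E\,|1-I_q(f^\tau,g^\tau)|\ge p_T\inf_{\mathcal K_T}|1-I_q|. \tag{17}$$
The quantity $|1-I_q|=|1-e^{(2-q)\delta_q/2}|$ is a strictly increasing continuous function of $\delta_q$. Letting $T\to\infty$ proves the theorem for $q\ne2$.

For $q=2$, fix $T$, divide (17) by $q-2$, and let $q\downarrow2$. The ratio $(1-I_q)/(q-2)$ tends to $\delta_2/2$, uniformly on sets of unit pairs that are bounded in Schwartz space. Therefore $\delta_2(f,g)\ge p_T\inf_{\mathcal K_T}\delta_2$, and we again let $T\to\infty$. ∎

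## References

[1] J. Cahill, P. Casazza and I. Daubechies. Phase retrieval in infinite-dimensional Hilbert spaces. Trans. Amer. Math. Soc. Ser. B, 3, 2016.

[2] R. Alaifari and P. Grohs. Phase retrieval in the general setting of continuous frames for Banach spaces. SIAM J. Math. Anal., 49, 2017.

[3] S. Steinerberger. On the stability of Fourier phase retrieval. J. Fourier Anal. Appl., 28, 2022.

[4] J. Railo. A note on the Fourier magnitude data and Sobolev embeddings. J. Fourier Anal. Appl., 30, 2024.

[5] A. Zakharova. On the stability of phase retrieval.

[6] E. H. Lieb. Integral bounds for radar ambiguity functions and Wigner distributions. J. Math. Phys., 31, 1990.

[7] K. Gröchenig. Foundations of Time-Frequency Analysis. Birkhäuser, 2001.

[8] J. Gómez, A. Guerra, J. P. G. Ramos and P. Tilli. Stability of the Faber–Krahn inequality for the short-time Fourier transform. Invent. Math., 236, 2024.

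[9] R. L. Frank, F. Nicola and P. Tilli. The generalized Wehrl entropy bound in quantitative form. arXiv:2307.14089.

[10] S. Bertolini, J. de Dios Pont, B. Pineau, J. P. G. Ramos and M. A. Taylor. $L^2$-stability for STFT phase retrieval. arXiv:2605.20527.

[11] M. Christ. A sharpened Hausdorff–Young inequality. arXiv:1406.1210.

[12] J. Bennett and M. Christ. Remarks on Gaussian-stability for Brascamp–Lieb inequalities. arXiv:2601.05551.

[13] B. Ammari. Sharp quantitative stability of extremizable Brascamp–Lieb inequalities. arXiv:2611.39551.

[14] T. Eisner and T. Tao. Large values of the Gowers–Host–Kra seminorms. J. Anal. Math., 117, 2012.

[15] A. M. Neuman. Functions of nearly maximal Gowers–Host–Kra norms on Euclidean spaces. J. Geom. Anal., 30, 2020.

[16] R. L. Hudson. When is the Wigner quasi-probability density non-negative? Rep. Math. Phys., 6, 1974.

[17] F. Soto and P. Claverie. When is the Wigner function of multidimensional systems nonnegative? J. Math. Phys., 24, 1983.

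[18] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal., 23, 2013.

[19] S. Janson. On complex hypercontractivity. J. Funct. Anal., 151, 1997.

[20] J. Lehec. Short probabilistic proof of the Brascamp–Lieb and Barthe theorems. Canad. Math. Bull., 57, 2014.

[21] R. Eldan and D. Mikulincer. Stability of the Shannon–Stam inequality via the Föllmer process. Probab. Theory Related Fields, 177, 2020.

[22] J. Dolbeault, M. J. Esteban, A. Figalli, R. L. Frank and M. Loss. Sharp stability for Sobolev and log-Sobolev inequalities, with optimal dimensional dependence. Camb. J. Math., 13, 2025.

[23] G. Bianchi and H. Egnell. A note on the Sobolev inequality. J. Funct. Anal., 100, 1991.

[24] J. Cuesta. A stable quantum Darmois–Skitovich theorem. J. Math. Phys., 61, 2020.
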